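\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\setC}{\mathcal C}
\newcommand{\setD}{\mathcal D}
\newcommand{\setT}{\mathcal T}
\newcommand{\Tlin}{\mathcal T^{\mathrm{lin}}}
\newcommand{\Mop}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lev}{lev}

\begin{document}

\title[Multiplier Certificates of B-Stationarity]
{Multiplier Certificates of B-Stationarity for Abs-Normal NLPs and MPCCs:\\
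Lower Bounds Under Reformulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A feasible point of an abs-normal NLP or of a Mathematical Program with
Complementarity Constraints (MPCC) is B-stationary if each of its branch
problems has a KKT multiplier. One multiplier may serve many branches, and the
number of multipliers that are needed depends on the formulation. We show that
small reformulations cannot make this number small in general. Reformulations
must not depend on the objective, and their size counts active inequalities and
kinks. For every fixed $p$ we construct piecewise linear abs-normal constraints
with $s$ switching variables and size at most $s^2$ such that every
reformulation of size at most $s^p$ whose linearized cone retains all feasible
directions needs $2^{\Omega(s)}$ multipliers for some linear objective that is
minimized at the origin. A single family needs $2^{s/\log_2 s}$ multipliers
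under all such reformulations of polynomial size. For reformulations that merely
preserve B-stationarity we prove, for another family, that size times number of
multipliers is at least $s^{\Omega(\log s)}$. The bounds use no complexity
assumption, and the multipliers need not come from a branching tree. The
examples rely on coefficients of widely different magnitudes.
\end{abstract}

\keywords{Abs-normal form, MPCCs, B-stationarity, branch problems, Lagrange
multipliers, extended formulations, lower bounds}
\subjclass[2020]{90C33, 90C46, 90C60, 90C11}

\maketitle

\section{Introduction}
\label{sec:intro}

Consider an optimization problem in abs-normal form,
\begin{equation}
  \min_{x,z}\ f(x) \quad\text{s.t.}\quad
  c_{\mathcal E}(x,\abs z)=0,\quad
  c_{\mathcal I}(x,\abs z)\ge0,\quad
  c_{\mathcal Z}(x,\abs z)=z.
  \tag{NLP}\label{eq:nlp}
\end{equation}
All functions are continuously differentiable, and $\partial_2c_{\mathcal Z}$ is
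strictly lower triangular, so that $x$ determines the \emph{switching variables}
$z\in\R^s$. At a feasible point let $\alpha$ be the set of indices with $z_i=0$.
If we prescribe a sign $\sigma_i\in\{-1,1\}$ for each $i\in\alpha$, replace
$\abs{z_i}$ by $\sigma_iz_i$ and require $\sigma_iz_i\ge0$, then \eqref{eq:nlp}
becomes smooth near that point. The resulting $2^{\abs\alpha}$ problems are the
\emph{branch problems}.

\begin{definition}[B-Stationarity, see \cite{HKS2,ScheelScholtes}]
A feasible point is \emph{B-stationary} if it is a KKT point of every branch
problem.
\end{definition}

This is the linearized variant of B-stationarity, and it is the only one used
below. Hegerhorst-Schultchen, Kirches and Steinbach \cite{HKS2} show that it is
necessary for optimality under weak constraint qualifications and that it agrees
with B-stationarity of the counterpart MPCC. They also remark that its
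verification is inherently exponential because of the number of branch problems.

Counting branches leaves two ways out. First, one multiplier can serve many
branches. Under the linear independence kink qualification a single one serves
them all. Second, branches and multipliers belong to the formulation and not to
the feasible set. Slack variables, redundant constraints or additional kinks
change them, and one redundant equation can replace exponentially many
multipliers by one (Example~\ref{ex:redundant}). So we ask: does every
abs-normal constraint system have a reformulation of polynomial size in which,
for every objective, B-stationarity is certified by polynomially many
multipliers? We show that the answer is no.

\subsection*{Literature}

The abs-normal form and its optimality conditions go back to Griewank and
Walther \cite{Griewank,GW16,GW19}. The correspondence with MPCCs is established
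in \cite{HKS1,HKS2}; for MPCCs see \cite{LPR,ScheelScholtes}. Descriptions of
B-stationarity by families of multipliers include extended M-stationarity
\cite{Gfrerer} and piecewise M-stationarity \cite{WangBiegler}. Logical Benders
decomposition \cite{HuEtAl} and conflict analysis \cite{Achterberg} exploit that
one dual solution can dispose of many branches, in different parts of a search
tree.

Testing first order minimality of piecewise affine functions is co-NP-hard, see
\cite{TianSo}. Hardness does not by itself force many multipliers, because it is
already co-NP-hard to check that a given list serves all branches
(Example~\ref{ex:dnf}).

The closest results that hold for all formulations come from extension
complexity \cite{Yannakakis}. In our language, the theorems of Fiorini et al.\
\cite{FMPTW} and Rothvoss \cite{Rothvoss} provide cones for which no small
formulation gets by with \emph{one} multiplier per objective. Hildebrand,
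Weismantel and Zenklusen \cite{HWZ} and Cevallos, Weltge and Zenklusen
\cite{CWZ} bound the number of integer variables in small mixed-integer
formulations. This concerns the number of branches, not the number of
multipliers that a particular objective requires. The lower bounds in
\cite{DadushTiwari,DDM} allow branching that is adapted to the instance, but
they concern trees for a given formulation. We are not aware of an earlier
superpolynomial bound for arbitrary lists of multipliers in all small
formulations.

The usual rectangle arguments meet an obstacle here. A list of multipliers for
each objective describes the zeros of a slack matrix as a union of complements of
unions of rectangles. This is the second level of the communication hierarchy of
\cite{BFS}, where lower bounds are notoriously difficult. We therefore work with
the magnitudes of positive slacks. The idea of bounding nonnegative
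factorizations through orders of magnitude is due to Shitov \cite{Shitov}, and
widely separated coefficients also drive the lower bounds for interior point
methods in \cite{ABGJ}. Our counting step is an estimate of parallel repetition
type, cf.\ \cite{Raz}, which we derive from the maximal inequality of Doob and
Cairoli \cite{Doob,Cairoli}.

\subsection*{Contributions.}
We consider reformulations as abs-normal NLPs or MPCCs that are fixed before the
objective is chosen. They may have arbitrary $C^1$ data and any number of
variables and equations. Their size is the number of active inequalities plus
twice the number of active kinks or degenerate pairs.

Our main result concerns reformulations whose linearized cone retains all
feasible directions of the original problem. For every $p$ there are piecewise
linear constraints with $s$ switching variables and size at most $s^2$ for which
each such reformulation of size at most $s^p$ needs $2^{\delta s}$ multipliers
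for some linear objective, where $\delta=\delta(p)>0$. Up to the value of
$\delta$, this matches the enumeration of all $2^s$ original branch problems. A
single family needs $2^{s/\log_2s}$ multipliers for all polynomial size bounds
(Theorem~\ref{th:abadie}). In these examples Abadie's kink qualification holds,
and the origin is the unique minimizer. We derive analogous bounds for
unconstrained abs-normal problems and for mixed-binary linear formulations.

A reformulation may also discard directions and preserve only the dual cone, in
the spirit of Guignard. In this larger class we prove the weaker bound
$s^{\Omega(\log s)}$ for the product of size and number of multipliers
(Theorem~\ref{th:guignard}). We also show that the two classes can differ
exponentially.

The linear coefficients in our examples have more binary digits than the size
bound, although a short polynomial system generates them. The weights in the
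hard objective depend on the reformulation. Cutting planes that depend on the
objective are not covered.

\subsection*{Structure.}
Section~\ref{sec:form} defines multiplier certificates and the two classes of
reformulations. Section~\ref{sec:family} constructs the constraints and
objectives. The general lower bound is proved in Section~\ref{sec:bound} and is
applied to the different kinds of formulations in Section~\ref{sec:conseq}.
Section~\ref{sec:concl} lists what remains open.

\section{Formulations and Multiplier Certificates}
\label{sec:form}

This section sets up a common notation for both problem classes. We write
$[n]=\{1,\dots,n\}$ and denote the dual of a cone $\setC$ by $\setC^*$.

\subsection{Linearized Cones and Multipliers}

The substitution $z=u-v$, $\abs z=u+v$ with $0\le u\perp v\ge0$ turns
\eqref{eq:nlp} into its counterpart MPCC. By \cite{HKS2}, the branch problems of
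the two programs correspond to each other, and their tangent and linearized
cones are homeomorphic under a map that leaves $\delta x$ unchanged. In
particular, the two notions of B-stationarity agree. Hence it suffices to
consider
\begin{equation}
  \min_y\ f(\Pi y)\quad\text{s.t.}\quad G(y)=0,\quad H(y)\ge0,\quad
  0\le u\perp v\ge0 .
  \tag{MPCC}\label{eq:mpcc}
\end{equation}
Here $G$ and $H$ are $C^1$, the vector $y$ contains all variables including $u$
and $v$, and the linear map $\Pi$ extracts the variables $x=\Pi y$ that may enter
the objective. All objectives $f$ will be linear.

\begin{definition}[Formulation and Size]
A \emph{formulation} consists of the constraints of \eqref{eq:mpcc}, the map
$\Pi$, and a feasible point $y^*$ with $\Pi y^*=0$. We set
$\setD=\{i: u_i^*=v_i^*=0\}$ and
\[
  L=\{\delta y:\ G'(y^*)\delta y=0,\ \ \delta u_i=0\text{ if }v_i^*>0,\ \
  \delta v_i=0\text{ if }u_i^*>0\}.
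\]
Let $g_1,\dots,g_m$ be the following linear forms on $L$: the derivatives
$H_j'(y^*)$ of the active inequalities, and the coordinates $\delta u_i$ and
$\delta v_i$ for $i\in\setD$. The number $m$ is the \emph{size} of the
formulation.
\end{definition}

A \emph{branch} is a vector $\sigma\in\{-1,1\}^{\setD}$. Let
$Z(\sigma)\subseteq[m]$ index the forms $\delta v_i$ with $\sigma_i=1$ and
$\delta u_i$ with $\sigma_i=-1$. The linearized cones of the branch problem and
of the formulation are
\[
  \Tlin_\sigma=\{d\in L:\ g_j(d)\ge0\text{ for }j\in[m],\ \
  g_j(d)=0\text{ for }j\in Z(\sigma)\},
  \qquad \Tlin=\bigcup_\sigma\Tlin_\sigma .
\]
The tangent cone $\setT$ of the feasible set at $y^*$ always satisfies
$\setT\subseteq\Tlin$. Equality is MPCC-ACQ, which for a counterpart MPCC is
equivalent to Abadie's kink qualification (AKQ) \cite{HKS2}.

\begin{definition}[Certificate and Multiplier Number]
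A \emph{multiplier} for $f$ is a vector $\gamma\in\R^m$ with
\begin{equation}\label{eq:mult}
  f(\Pi d)=\sum_{j=1}^m\gamma_jg_j(d)\qquad\text{for all }d\in L .
\end{equation}
It \emph{serves} the branch $\sigma$ if $\gamma_j\ge0$ for all
$j\notin Z(\sigma)$. A \emph{certificate} is a set of multipliers such that every
branch is served by one of them. The \emph{multiplier number} $\kappa(f)$ is the
least cardinality of a certificate, and $\kappa(f)=\infty$ if there is none.
\end{definition}

A multiplier serves $\sigma$ exactly if it can be completed to a KKT multiplier
of that branch problem. We have only suppressed the components that belong to
the equations defining $L$. Thus $\kappa(f)=1$ is strong stationarity. By
Farkas' lemma,
\[
  y^*\text{ is B-stationary}\iff f\in(\Pi\Tlin)^*\iff\kappa(f)\le2^{\abs\setD}.
\]
If $\gamma$ serves $\sigma$, then every term of the sum \eqref{eq:mult} is
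nonnegative on $\Tlin_\sigma$. The lower bound rests on this property alone.

\begin{remark}\label{rem:lp}
Fix the signs on a subset of $\setD$ and drop complementarity for the other
pairs. If the resulting linear program has no descent direction, Farkas' lemma
gives one multiplier that serves all branches with these signs. So $\kappa(f)$
bounds from below the number of such linear programs in any proof of
B-stationarity. It does not matter how they are found, or how one shows that
they exhaust the branches.
\end{remark}

The next two examples show that $\kappa$ depends on the formulation and that it
is not a measure of computational hardness.

\begin{example}[A Redundant Equation]\label{ex:redundant}
Minimize $x$ subject to $x=\sum_{i=1}^n(\abs{z_i}-\abs{z_i'})$ and $z=z'=\xi$.
At the origin, the multipliers of $(u_i,v_i,u_i',v_i')$ have the form
$(1+\lambda_i,1-\lambda_i,-1-\lambda_i,-1+\lambda_i)$. A branch with
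$\sigma=\sigma'$ forces $\lambda=-\sigma$, so $\kappa\ge2^n$. After adding the
redundant equation $x=0$ we have $\kappa=1$.
\end{example}

\begin{example}[Hard Problems with Few Multipliers]\label{ex:dnf}
Let $V_1,\dots,V_k$ be sets of components of $(u,v)$. Minimize $x$ subject to
$0\le u\perp v\ge0$ and $x+\sum_{\eta\in V_j}\eta\ge0$ for $j\in[k]$. The origin
is B-stationary if and only if every branch fixes all variables of some $V_j$ at
zero. This is the tautology problem for disjunctive normal forms. In the
affirmative case each inequality yields one multiplier, and $\kappa\le k$.
\end{example}

\subsection{Reformulations of Abadie and Guignard Type}

Let $\setC$ be a closed cone in the space of the variables $x$. We think of it
as the set of feasible directions of a given problem.

\begin{definition}[Types of Formulations]
A formulation \emph{covers} $\setC$ if $\setC\subseteq\Pi\Tlin$. It is of
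\emph{Abadie type} for $\setC$ if $\Pi\Tlin=\setC$, and of \emph{Guignard type}
for $\setC$ if $(\Pi\Tlin)^*=\setC^*$.
\end{definition}

Guignard type means that $y^*$ is B-stationary for precisely those objectives
that have no descent direction in $\setC$. Abadie type implies both of the other
properties. Covering needs no constraint qualification.

\begin{lemma}[Liftings Cover]\label{le:lift}
Suppose that for some constant $\Lambda$ every sufficiently small $x\in\setC$
equals $\Pi y$ for a feasible $y$ with $\norm{y-y^*}\le\Lambda\norm x$. Then the
formulation covers $\setC$. If, in addition, $\Pi$ maps all feasible points near
$y^*$ into $\setC$ and MPCC-ACQ holds, then it is of Abadie type.
\end{lemma}
\begin{proof}
Let $x\in\setC$, and lift $x/k$ to $y_k$ for large $k$. The sequence
$k(y_k-y^*)$ is bounded. Each of its cluster points $d$ lies in
$\setT\subseteq\Tlin$ and satisfies $\Pi d=x$. Under the additional assumptions
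we have $\Pi\Tlin=\Pi\setT\subseteq\setC$, since $\setC$ is a closed cone.
\end{proof}

The first hypothesis is preserved when we add redundant constraints, or new
variables that can be chosen as locally Lipschitz functions of the old ones. This
includes new switching variables, counterpart MPCCs, and the absolute value
slacks of \cite{HKS2}.

\section{A Family of Piecewise Linear Abs-Normal NLPs}
\label{sec:family}

Throughout the rest of the paper, $n\ge16$ and $r,t\ge1$ are integers, and
\[
  W=\{0,1\}^n,\qquad N=3^r,\qquad \beta=n^r,\qquad
  \varepsilon_h=\beta^{-n^{h-1}}\quad(h\in[r]).
\]
The problem will consist of $t$ identical blocks. A branch of one block is a
tuple of $r$ words from $W$.

\subsection{Constraints}

For $\tau\in\R^r$ let $\phi(\tau)\in\R^N$ be the vector of all monomials
$\tau_1^{\nu_1}\cdots\tau_r^{\nu_r}$ with $\nu\in\{0,1,2\}^r$. The component
that belongs to the constant monomial carries the index $0$. For
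$w=(w_1,\dots,w_r)\in W^r$ we define
\[
  \tau_h(w)=\sum_{l=1}^n w_{h,l}\,\varepsilon_h^{\,l}\in[0,1]
  \qquad\text{and}\qquad \psi(w)=\phi(\tau(w)).
\]
The map $w\mapsto\tau(w)$ is injective because $\varepsilon_h<1/2$. Elements of
$W^{rt}$ are written as $w=(w^1,\dots,w^t)$ with $w^i\in W^r$.

\begin{definition}[Test Cone]
For $w\in W^{rt}$ and $\rho\in\R^t$ let
$E_w\rho=(\rho_1\psi(w^1),\dots,\rho_t\psi(w^t))$. The \emph{test cone} is
\[
  \setC=\setC(n,r,t)=\{E_w\rho:\ w\in W^{rt},\ \rho\ge0\}\subseteq(\R^N)^t .
\]
\end{definition}

To describe $\setC$ in abs-normal form, number the pairs $(h,l)\in[r]\times[n]$
by $q=1,\dots,rn$. The binomial theorem gives matrices $A_q$ such that
$A_q\phi(\tau)$ is the value of $\phi$ after $\varepsilon_h^{\,l}$ has been added
to $\tau_h$. They leave the component with index $0$ unchanged. One block has
the variables $\rho\in\R$ and $\pi^q,\tilde\pi^q\in\R^N$, the equation
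$\pi^0=\rho\,\phi(0)$, and for $q=1,\dots,rn$ the constraints
\begin{subequations}\label{eq:block}
\begin{gather}
  \pi^q=\pi^{q-1}+(A_q-I)\tilde\pi^q,\label{eq:block-a}\\
  0\le\tilde\pi^q\le\tilde\pi_0^q\one,\qquad
  0\le\pi^{q-1}-\tilde\pi^q\le(\rho-\tilde\pi^q_0)\one,\label{eq:block-b}\\
  z_q=2\tilde\pi_0^q-\rho,\qquad\abs{z_q}=\rho .\label{eq:block-c}
\end{gather}
\end{subequations}
The \emph{test problem} consists of $t$ independent copies of this system,
considered at the origin. The objective variables are $x=(x^1,\dots,x^t)$, where
$x^i$ is the vector $\pi^{rn}$ of block $i$.

\begin{lemma}[Properties of the Test Problem]\label{le:test}
The test problem has $s=trn$ switching variables and size $(4N+2)s$. It satisfies
AKQ, all its branch problems satisfy ACQ, and it is of Abadie type for $\setC$.
\end{lemma}
\begin{proof}
Condition \eqref{eq:block-c} says that $\rho\ge0$ and
$\tilde\pi^q_0\in\{0,\rho\}$. If $\tilde\pi_0^q=0$, then \eqref{eq:block-b}
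forces $\tilde\pi^q=0$, and $\pi^q=\pi^{q-1}$. If $\tilde\pi_0^q=\rho$, it forces
$\tilde\pi^q=\pi^{q-1}$, and $\pi^q=A_q\pi^{q-1}$. By induction,
$\pi^{q-1}=\rho\,\phi(\tau)$ for some $\tau\in[0,1]^r$. Hence
$0\le\pi^{q-1}\le\rho\one$, and both alternatives are feasible. So $\pi^{rn}$
ranges over all vectors $\rho\,\psi(w)$ with $\rho\ge0$ and $w\in W^r$.

All constraint functions are linear in the variables and in $\abs z$. Therefore
the feasible set coincides with its tangent cone and its linearized cone at the
origin, and the same holds for each branch problem. Finally, every switching
variable comes with $4N$ inequalities.
\end{proof}

\begin{remark}[Coefficients]\label{rem:coeff}
The entries of $A_q$ are rational numbers with $O(n^rr\log n)$ binary digits.
They can be generated inside a nonlinear program. Introduce variables $e_{h,l}$
with $\beta e_{1,1}=1$, $e_{h,l+1}=e_{h,1}e_{h,l}$ and $e_{h+1,1}=e_{h,n}$. This
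system has the unique solution $e_{h,l}=\varepsilon_h^{\,l}$ and a nonsingular
triangular Jacobian. Substituting $e_{h,l}$ into $A_q$ gives a cubic abs-normal
NLP of the same size whose coefficients are integers with $O(r\log n)$ digits. It
satisfies AKQ and is of Abadie type for $\setC$.
\end{remark}

\subsection{Objectives}

For $a\in W^r$ let $c(a)\in\R^N$ be the coefficient vector of the polynomial
$\prod_h(\tau_h-\tau_h(a)-\varepsilon_h^{n+1})^2$, so that
\[
  S(a,w):=c(a)^T\psi(w)
  =\prod_{h=1}^r\bigl(\tau_h(w)-\tau_h(a)-\varepsilon_h^{n+1}\bigr)^2 .
\]

\begin{definition}[Test Objectives]
For $a\in W^{rt}$ and $\omega>0$ we set
\[
  f_{a,\omega}(x)=\sum_{i=1}^t\omega^{-i}\,c(a^i)^Tx^i .
\]
\end{definition}

The \emph{level} $\lev(\cdot,\cdot)\in[n]$ of two distinct words is the first
position at which they differ. The order of magnitude of $S(a,w)$ records all $r$
levels.

\begin{lemma}[Magnitudes]\label{le:magn}
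The map $e(\ell)=\sum_h\ell_hn^{h-1}$ is injective on $[n]^r$. If $a,w\in W^r$
satisfy $\lev(a_h,w_h)=\ell_h$ for all $h$, then
\[
  \tfrac12\,\beta^{-2e(\ell)}\le S(a,w)\le2\,\beta^{-2e(\ell)} .
\]
Moreover, $S(a,w)>0$ for all $a,w\in W^r$.
\end{lemma}
\begin{proof}
Injectivity is the uniqueness of the base $n$ expansion with digits $\ell_h-1$.
The $h$-th difference in $S(a,w)$ equals $\pm\varepsilon_h^{\ell_h}$ plus higher
powers of $\varepsilon_h$ with coefficients in $\{-1,0,1\}$. These contribute at
most $\varepsilon_h^{\ell_h}/(\beta-1)$ in modulus. Now
$\prod_h\varepsilon_h^{2\ell_h}=\beta^{-2e(\ell)}$ and $\beta-1\ge15r$, and the
numbers $(1\pm\frac1{15r})^{2r}$ lie in $[\frac12,2]$. This proves the estimate.
It also shows that the $h$-th difference is nonzero if $a_h\ne w_h$. If
$a_h=w_h$, it equals $-\varepsilon_h^{n+1}$.
\end{proof}

Thus every test objective is positive on $\setC\setminus\{0\}$. The origin is the
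unique minimizer of the test problem, and $y^*$ is B-stationary in every
formulation of Abadie or Guignard type.

\section{A Lower Bound for the Multiplier Number}
\label{sec:bound}

The proof has two parts. We first attach a branch to every $w\in W^{rt}$. A
multiplier that serves this branch must reproduce each of the $t$ numbers
$S(a^i,w^i)$, up to a factor $4m$, as a product of two factors. One factor comes
from the multiplier, and the other depends only on $w$. We then show that such
products rarely have the right order of magnitude.

\subsection{Multipliers on a Single Branch}

A single direction only reveals the largest summand of the objective. To see all
$t$ summands, we use a branch that contains directions in which each of the
blocks dominates. Such a branch exists because the weights $\omega^{-i}$ are
chosen after the formulation.

\begin{lemma}[Dominant Terms]\label{le:dominant}
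Consider a formulation of size $m\ge1$ that covers $\setC$. There exist
$\omega_0>0$ and, for each $w\in W^{rt}$, a branch $\sigma(w)$ and positive
numbers $b_1(w),\dots,b_m(w)$ with the following property. Let
$0<\omega<\omega_0$ and $a\in W^{rt}$, and let $\gamma$ be a multiplier for
$f_{a,\omega}$ that serves $\sigma(w)$. Then for every $i\in[t]$ there is
$j\in[m]$ with
\begin{equation}\label{eq:dominant}
  \frac{S(a^i,w^i)}{4m}\le\gamma_j\,\omega^i\,b_j(w)\le4\,S(a^i,w^i).
\end{equation}
\end{lemma}
\begin{proof}
Fix $w$. For $\theta\in\R^t$ with positive entries consider the curve
\[
  \rho(\theta,\omega)=(\theta_1\omega,\theta_2\omega^2,\dots,\theta_t\omega^t).
\]
For small $\omega>0$, a nonzero linear form on $\R^t$ has at
$\rho(\theta,\omega)$ the sign of its first nonzero coefficient. This sign does
not depend on $\theta$.

We first choose the branch. The polyhedral cones
$P_\sigma=\{\rho\ge0: E_w\rho\in\Pi\Tlin_\sigma\}$ cover the nonnegative orthant
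by assumption. By Carath\'eodory's theorem, each of them is a finite union of
cones with linearly independent generators. One of these finitely many cones,
say $P\subseteq P_\sigma$, contains $\rho(\one,\omega)$ for a sequence
$\omega\searrow0$. We set $\sigma(w)=\sigma$. No nonzero linear form vanishes on
$P$, so $P$ has $t$ generators and is defined by $t$ linear inequalities. By the
sign rule above, $\rho(\theta,\omega)\in P$ for every positive $\theta$ and all
sufficiently small $\omega$.

Next we define the numbers $b_j(w)$. For each generator $\rho$ of $P$ choose a
preimage of $E_w\rho$ in $\Tlin_\sigma$. Linear extension gives a map
$Y\colon\R^t\to L$ with $\Pi Y=E_w$ and $Y(P)\subseteq\Tlin_\sigma$. The linear
form $g_j\circ Y$ is nonnegative on $P$. If it is zero, we set $b_j(w)=1$.
Otherwise its first nonzero coefficient is positive, and we call it $b_j(w)$. Let
$J_i$ be the set of those $j$ for which this coefficient is in position $i$. For
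$j\in J_i$ and fixed $\theta$ we have
\begin{equation}\label{eq:ratio}
  \frac{g_j(Y\rho(\theta,\omega))}{b_j(w)\,\theta_i\,\omega^i}\to1
  \qquad(\omega\searrow0).
\end{equation}
None of these choices involves $a$.

Now we choose $\omega_0$. Given $a$, abbreviate $S_i=S(a^i,w^i)>0$. Let
$\theta^0=(1/S_1,\dots,1/S_t)$, and for $i\in[t]$ let $\theta^i$ arise from
$\theta^0$ by multiplying entry $i$ with $8t$. There are finitely many $w$ and
$a$. Hence there is $\omega_0>0$ such that, for all $w$ and $a$, all
$\theta\in\{\theta^0,\dots,\theta^t\}$ and all $\omega<\omega_0$, the point
$\rho(\theta,\omega)$ lies in $P$ and all ratios \eqref{eq:ratio} lie in
$[\frac12,2]$.

Finally, let $\gamma$ serve $\sigma(w)$. For these $\theta$ we evaluate
\eqref{eq:mult} at $d=Y\rho(\theta,\omega)\in\Tlin_\sigma$. The left-hand side is
$\sum_i\theta_iS_i$. All terms on the right-hand side are nonnegative. Those with
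$j\notin J_1\cup\dots\cup J_t$ vanish, and for the others $g_j(d)>0$ and hence
$\gamma_j\ge0$. With
\[
  Q_i=\frac1{S_i}\sum_{j\in J_i}\gamma_j\,\omega^i\,b_j(w)\ge0
\]
we obtain
\[
  \frac12\sum_i\theta_iS_i\le\sum_i\theta_iS_iQ_i\le2\sum_i\theta_iS_i .
\]
The choice $\theta=\theta^0$ gives $\sum_iQ_i\le2t$. The choice $\theta=\theta^i$
gives
\[
  4t\le8t\,Q_i+\sum_{i'\ne i}Q_{i'}\le18t .
\]
Therefore $\frac14\le Q_i\le4$. The largest of the at most $m$ terms in the sum
defining $Q_i$ satisfies \eqref{eq:dominant}.
\end{proof}

\subsection{A Counting Lemma}

Let $R\ge1$. For $a\in W^R$ and $\ell\in[n]^R$ we set
\[
  B(a,\ell)=\{w\in W^R:\ w_h\ne a_h\text{ and }\lev(a_h,w_h)=\ell_h
  \text{ for all }h\in[R]\}.
\]
A \emph{random triple} $(a,\ell,w)$ is drawn by choosing $a$ and $\ell$ uniformly
and independently, and then $w$ uniformly in $B(a,\ell)$.

\begin{lemma}[Levels Are Hard to Predict]\label{le:count}
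Let $X$ be a set and $\chi\colon W^R\to X$ a map. For each $a\in W^R$ let
$\Gamma_a\subseteq X\times[n]^R$ be a set of pairs in which every $\zeta\in X$
occurs at most once and every $\ell\in[n]^R$ occurs at most $M$ times. Then a
random triple satisfies
\[
  \Pr\bigl[(\chi(w),\ell)\in\Gamma_a\bigr]\le\sqrt M\,(16/n)^{R/2}.
\]
\end{lemma}
\begin{proof}
For $F\colon W^R\to[0,\infty)$ let $\Mop F(a)$ be the maximum over $\ell$ of the
mean of $F$ on $B(a,\ell)$. With norms taken with respect to the uniform
probability measure, we claim that
\begin{equation}\label{eq:maximal}
  \norm{\Mop F}_2\le4^R\norm F_2 .
\end{equation}
Let $R=1$. The set $B(a,\ell)$ is one half of the set of words that share the
first $\ell-1$ bits with $a$. So the mean of $F$ on it is at most $2F_{\ell-1}(a)$,
where $F_l$ is the conditional expectation of $F$ given the first $l$ bits.
Doob's inequality \cite{Doob} for this martingale states that
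$\norm{\max_lF_l}_2\le2\norm F_2$, which proves \eqref{eq:maximal}. For general
$R$ we iterate as in \cite{Cairoli}. The set $B(a,\ell)$ is a product, so the
mean can be taken one word at a time. Thus $\Mop F\le\Mop_1\cdots\Mop_RF$, where
$\Mop_h$ is the operator for $R=1$ acting on word $h$. Each $\Mop_h$ increases
the norm by a factor of at most $4$, and \eqref{eq:maximal} follows.

Let $F^\zeta$ be the indicator function of $\chi^{-1}(\zeta)$, so that
$\sum_\zeta\norm{F^\zeta}_2^2=1$. Conditional on $a$, the probability in question
is at most
\[
  n^{-R}\sum_{(\zeta,\ell)\in\Gamma_a}\Mop F^\zeta(a)
  \le n^{-R}\,(Mn^R)^{1/2}\Bigl(\sum_\zeta\Mop F^\zeta(a)^2\Bigr)^{1/2}.
\]
Here we have used the Cauchy--Schwarz inequality, the bound
$\abs{\Gamma_a}\le Mn^R$, and the fact that no $\zeta$ occurs twice. By Jensen's
inequality and \eqref{eq:maximal}, the mean over $a$ of the last factor is at
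most $4^R$.
\end{proof}

\subsection{The General Bound}

\begin{theorem}[Multiplier Number of Covering Formulations]\label{th:main}
Consider a formulation of size $m\ge1$ that covers $\setC(n,r,t)$, and set
\[
  K(m)=\Bigl(\frac{(n/16)^{r/2}}{2m}\Bigr)^{t}.
\]
Then for all sufficiently small $\omega>0$ and every integer $k\ge1$, the
fraction of $a\in W^{rt}$ with $\kappa(f_{a,\omega})\le k$ is at most $k/K(m)$.
In particular, some test objective has $\kappa(f_{a,\omega})\ge K(m)$.
\end{theorem}
\begin{proof}
We may assume $K(m)>1$. Then $2m<\beta^{1/2}/4^r$, and so $8\le8m\le\beta^{1/2}$.
Take $\omega_0$, $\sigma(w)$ and $b_j(w)$ from Lemma~\ref{le:dominant}, and fix
$\omega<\omega_0$. Call $a$ \emph{easy} if $\kappa(f_{a,\omega})\le k$. For each
easy $a$ fix a certificate $\gamma^1(a),\dots,\gamma^k(a)$, with repetitions if
necessary.

Let $\nu\in[k]$ and $J=(j_1,\dots,j_t)\in[m]^t$. We define data for
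Lemma~\ref{le:count} with $R=rt$ and $X=\Z^t$. Set
\[
  \chi^J(w)=\bigl(\lfloor\log_\beta b_{j_i}(w)\rfloor\bigr)_{i\in[t]} .
\]
Write $\ell=(\ell^1,\dots,\ell^t)$ with $\ell^i\in[n]^r$. If $a$ is easy and
$\gamma^\nu_{j_i}(a)>0$ for all $i$, let $\Gamma_a^{\nu,J}$ consist of all pairs
$(\zeta,\ell)$ with
\begin{equation}\label{eq:window}
  -\tfrac32<\zeta_i+\log_\beta\bigl(\gamma^\nu_{j_i}(a)\,\omega^i\bigr)
  +2e(\ell^i)\le\tfrac12\qquad\text{for all }i\in[t].
\end{equation}
Otherwise let $\Gamma_a^{\nu,J}$ be empty. The interval in \eqref{eq:window} is
half-open and has length $2$. So $\zeta$ determines the integers $e(\ell^i)$, and
by Lemma~\ref{le:magn} it determines $\ell$. Conversely, $\ell$ leaves two values
for each $\zeta_i$. Lemma~\ref{le:count} with $M=2^t$ yields
\begin{equation}\label{eq:one-event}
  \Pr\bigl[(\chi^J(w),\ell)\in\Gamma_a^{\nu,J}\bigr]\le2^{t/2}(16/n)^{rt/2}.
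\end{equation}

Now consider any triple with $a$ easy and $w\in B(a,\ell)$. Some multiplier
$\gamma^\nu(a)$ serves $\sigma(w)$. Lemmas~\ref{le:dominant} and~\ref{le:magn}
provide indices $j_1,\dots,j_t$ with
\[
  \beta^{-1/2}\le\frac1{8m}
  \le\beta^{2e(\ell^i)}\,\gamma^\nu_{j_i}(a)\,\omega^i\,b_{j_i}(w)
  \le8\le\beta^{1/2}.
\]
Taking logarithms and rounding down $\log_\beta b_{j_i}(w)$ gives
\eqref{eq:window} with $\zeta=\chi^J(w)$. Hence, whenever $a$ is easy, one of the
$km^t$ events in \eqref{eq:one-event} occurs. Therefore
\[
  \Pr[a\text{ is easy}]\le k\,m^t\,2^{t/2}(16/n)^{rt/2}\le k/K(m).
\]
For the last claim take $k=\max_a\kappa(f_{a,\omega})$, unless this is infinite.
\end{proof}

\begin{remark}[Range of Sizes]\label{rem:range}
The bound is nontrivial for sizes up to $n^{\Theta(r)}$, and for the test
objectives this order cannot be improved. We use the reflection argument known
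for distance matrices \cite{Hrubes}, which is based on
\[
  (\xi-\xi')^2=(\abs\xi-\abs{\xi'})^2+4[\xi]^+[\xi']^-+4[\xi]^-[\xi']^+ .
\]
The set of values of $\tau_h$ is symmetric about its midpoint, and so are its
halves, their halves, and so on. Folding $n$ times writes each factor of $S$ as a
sum of $2n+1$ products of a nonnegative function of $a$ and a nonnegative
function of $w$. Hence $S(a,w)=\sum_j\lambda_j(a)\eta_j(w)$ with $(2n+1)^r$ such
products. Add to block $i$ variables $\eta_j\ge0$ and the equations
$c(a)^Tx^i=\sum_j\lambda_j(a)\eta_j$ for all $a\in W^r$. The result is of Abadie
type, its size has grown by $t(2n+1)^r$, and all test objectives have $\kappa=1$.
\end{remark}

\section{Consequences for Different Formulations}
\label{sec:conseq}

We now choose the parameters and express the bound in terms of the number $s=trn$
of switching variables of the test problem.

\subsection{Reformulations of Abadie Type}

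\begin{theorem}[Exponentially Many Multipliers]\label{th:abadie}
Let $t=3^r$, so that the test problem has size at most $s^2$. In each of the
following cases let $r$ be sufficiently large, and consider any formulation that
covers $\setC(n,r,t)$, for instance one of Abadie type.
\begin{enumerate}
\item[(a)] For every $p\ge1$ there are $n$ and $\delta>0$, independent of $r$,
  such that size at most $s^p$ implies $\kappa(f)\ge2^{\delta s}$ for some test
  objective $f$.
\item[(b)] For $n=r$, size at most $r^{r/8}=s^{\Omega(\log\log s)}$ implies
  $\kappa(f)\ge2^{s/\log_2s}$ for some test objective $f$.
\item[(c)] For fixed $\eta\in(0,1)$ and $n=\lceil3^{\eta r}\rceil$, size at most
  $n^{r/8}=s^{\Omega(\log s)}$ implies $\kappa(f)\ge2^{s^{1-\eta}}$ for some test
  objective $f$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{le:test}, the test problem has size $(4t+2)s\le s^2$. A covering
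formulation of size $0$ has no multiplier for a test objective, so let $m\ge1$.
If $n\ge4096$, then $n^{r/4}\ge8^r\ge2\cdot4^r$. For $m\le n^{r/8}$ this gives
\begin{equation}\label{eq:simple}
  K(m)\ge n^{rt/8}=2^{\,s\log_2(n)/(8n)}\ge2^{s/n}.
\end{equation}
We combine \eqref{eq:simple} with Theorem~\ref{th:main}.

For (a), fix $n\ge4096$ with $n^{1/8}>3^p$. Then $s^p=3^{pr}(rn)^p\le n^{r/8}$
for large $r$, and we can take $\delta=1/n$. In (b) and (c) we have $n\ge4096$
for large $r$, and $\log s=\Theta(r)$, which gives the stated orders of the size
bounds. It remains to note that $n=r\le\log_2s$ in (b), and that $n\le s^\eta$
for large $r$ in (c).
\end{proof}

\begin{remark}
In case (a), the data of the test problem have polynomial encoding length, and
$\conv\setC$ has $t\,2^{rn}\le s^{n+1}$ generators. So B-stationarity of the
origin can be decided in polynomial time by evaluating the objective on these
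generators. The exponential bound is a limitation of multiplier certificates
and is not caused by computational hardness.
\end{remark}

\subsection{Reformulations of Guignard Type}

A formulation of Guignard type may omit directions, but it has to keep the
extreme ones. For a single block this is all we need.

\begin{theorem}[Superpolynomially Many Multipliers]\label{th:guignard}
Let $t=1$, $r\ge4$ and $n=2^r$, so that the test problem has $s=r2^r$ switching
variables and size at most $s^3$. For every formulation of Guignard type for
$\setC$, of any size $m$, there is a test objective $f$ for which $y^*$ is
B-stationary and
\[
  m\,\kappa(f)\ge2^{r(r-4)/2-1}=s^{(1/2-o(1))\log_2s}.
\]
\end{theorem}
\begin{proof}
The convex cones $\conv\setC$ and $\conv\Pi\Tlin$ are finitely generated, hence
closed, and they have the same dual. So they are equal. Since $\conv\setC$ is not
a subspace, we have $m\ge1$.

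Fix $w\in W^r$. The polynomial $\sum_h(\tau_h-\tau_h(w))^2$ defines a linear form
on $\R^N$ that vanishes at $\psi(w)$ and is positive at $\psi(w')$ for all
$w'\ne w$. Thus $\psi(w)$ spans an extreme ray of $\conv\setC$. If we write
$\psi(w)$ as a sum of elements of $\Pi\Tlin$, all summands lie on this ray, and
so the ray belongs to $\Pi\Tlin$. For $t=1$ these rays make up $\setC$. Hence the
formulation covers $\setC$, and Theorem~\ref{th:main} applies.
\end{proof}

Theorem~\ref{th:guignard} answers the question of the introduction for all
reformulations that preserve B-stationarity. The exponential bound of
Theorem~\ref{th:abadie}(a), however, does not extend to them for the same family.

\begin{theorem}[Separation of the Two Types]\label{th:separation}
The cone $\setC(n,r,t)$ has a formulation of Guignard type with size at most
$(4N+2)s$ in which $\kappa(f)\le2^{rn}$ for all $f\in\setC^*$. In the setting of
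Theorem~\ref{th:abadie}(a), this number is polynomial in $s$.
\end{theorem}
\begin{proof}
Keep the equation for $\pi^0$ and the constraints \eqref{eq:block-a} and
\eqref{eq:block-b} in each block. They imply
$0\le\tilde\pi_0^{i,q}\le\rho_i$, where $i$ denotes the block. For each $q$
replace the $t$ copies of \eqref{eq:block-c} by
\[
  z_q=\sum_i(2\tilde\pi_0^{i,q}-\rho_i),\qquad\abs{z_q}=\sum_i\rho_i .
\]
Then either $\tilde\pi_0^{i,q}=0$ for all $i$, or $\tilde\pi_0^{i,q}=\rho_i$ for
all $i$. As in Lemma~\ref{le:test}, $\Pi\Tlin$ consists of the vectors $E_w\rho$
with $\rho\ge0$ and $w^1=\dots=w^t$. This subset of $\setC$ contains every
element of $\setC$ with a single nonzero block, so its dual cone is $\setC^*$.
There are $2^{rn}$ branches, and $2^{rn}\le s^n$ if $t=3^r$.
\end{proof}

\subsection{Unconstrained and Mixed-Binary Formulations}

Unconstrained abs-normal problems satisfy ACQ on all branches automatically
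\cite{HKS2}. This regularity does not lead to short certificates. Given a map
$\Psi$ in abs-normal form with $\Psi(0)=0$, we regard $\min_\xi f(\Psi(\xi))$ as a
formulation with the equation $x=\Psi(\xi)$, considered at $\xi=0$.

\begin{corollary}[Unconstrained Problems]
There is a continuous piecewise linear map $\Psi\colon\R^s\to(\R^N)^t$ that has
an abs-normal form with at most $(N+2)s$ switching variables and the following
property. For every abs-normal form of $\Psi$ with $s'\ge1$ switching variables
there is a test objective $f$ such that $\xi=0$ minimizes $f\circ\Psi$ and
$\kappa(f)\ge K(2s')$.
\end{corollary}
\begin{proof}
In each block, with input $\xi\in\R^{rn}$, set $\rho=\min_q\abs{\xi_q}$ and
$\pi^0=\rho\,\phi(0)$. Define $\pi^q$ by \eqref{eq:block-a} with the
componentwise minimum $\tilde\pi^q=\min\{\pi^{q-1},[\xi_q]^+\one\}$, and output
$\pi^{rn}$. This takes at most $(N+2)rn$ absolute values. By induction
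$0\le\pi^{q-1}\le\rho\one$, so $\tilde\pi^q=\pi^{q-1}$ if $\xi_q>0$ and
$\tilde\pi^q=0$ otherwise. Hence the range of $\Psi$ is $\setC$, and each
$x\in\setC$ has a preimage with $\norm\xi_\infty\le\norm x_\infty$. In any
abs-normal form the switching variables are locally Lipschitz functions of $\xi$.
By Lemma~\ref{le:lift}, the associated formulation covers $\setC$. Its size is at
most $2s'$, and Theorem~\ref{th:main} gives the claim.
\end{proof}

In practice, B-stationarity is often tested by a mixed-binary linear program on a
trust region. A \emph{node} of such a program is an assignment of values to some
of the binary variables. We call it \emph{closed} for $f$ if $f\ge0$ on its
linear relaxation, which may be empty.

\begin{corollary}[Mixed-Binary Formulations]
Consider a linear system with $m_0$ inequalities, any number of equations and
continuous variables, and $m_1$ binary variables. Suppose that the image of its
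solution set under a linear map $\Pi$ contains all sufficiently small elements of
$\setC$. Then there is a test objective for which every family of closed nodes
that covers $\{0,1\}^{m_1}$ has at least $K(m_0+2m_1+1)$ members.
\end{corollary}
\begin{proof}
Multiply all right-hand sides by a new variable $y_0\ge0$. Replace each condition
$y_i\in\{0,1\}$ by $u_i=y_i$, $v_i=y_0-y_i$ and $0\le u_i\perp v_i\ge0$. At the
origin this is a formulation of size $m_0+2m_1+1$, and it covers $\setC$.

Take a covering family of closed nodes for $f$. At least one of them has a
nonempty relaxation, so $f\circ\Pi$ is nonnegative on its recession cone. This
cone is the part with $y_0=0$ of the homogenized relaxation of every node. Hence
$f\circ\Pi$ is nonnegative on the homogenized relaxation of each node in the
family. By Remark~\ref{rem:lp}, the family has at least $\kappa(f)$ members. Now
apply Theorem~\ref{th:main}.
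\end{proof}

The nodes may overlap and need not be the leaves of a tree. So the bound also
applies if conflict clauses are extracted from the linear programs and are
combined by arbitrary propositional reasoning.

\section{Conclusions}
\label{sec:concl}

Without a strong kink qualification, B-stationarity can require exponentially
many multipliers, even for piecewise linear constraints that satisfy AKQ. This
persists in all objective-independent reformulations within a given polynomial
size bound that retain the feasible directions, whether they are written as
abs-normal NLPs or as MPCCs. Reformulations that preserve only the dual cone can
do exponentially better. In general, they still cannot have both polynomial size
and polynomially many multipliers.

Three questions remain open. We do not know whether some other family needs
exponentially many multipliers in all polynomial-size formulations of Guignard
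type. Our bounds also stop at reformulations of quasi-polynomial size. Finally,
the proof needs coefficients of very different magnitudes, and it gives no
information on cones with small integer data, such as those generated by cuts or
perfect matchings.

\end{document}
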